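\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Vst}{V^{\mathrm{st}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Whittle's index policy for semi-Markov restless bandits\\ is insensitive only for two states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the average criterion, the Whittle index of a semi-Markov restless bandit depends on the stage-length distributions only through their means. This paper asks whether the asymptotic optimality of the resulting index policy is equally insensitive. For irreducible projects with two states it is: the policy is asymptotically optimal for all stage-length distributions with full finite support. For \emph{every} irreducible project with three or more states and mean stage lengths above two periods it is not. There are distributions with the given means, and hence the same indices, under which the policy earns arbitrarily close to what is earned by never reallocating at all, although Whittle's upper bound remains asymptotically attainable. This static value is exactly the best guarantee that a priority rule based on means can offer, and we give an index that achieves it. These distributions make a stage's length depend on the state that it leads to. We show that, without such dependence, asymptotic optimality can still be destroyed whenever the critical state is not an extreme one and periods are short enough. The proof identifies the unstable modes of the policy with the zeros of the marginal resource metric at complex discount factors.
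\end{abstract}

\section{Introduction}
\label{s:intro}
Take a \emph{project} with finite state space $\cN=\{1,\dots,n\}$ that is operated in \emph{stages}. At the start of a stage its state $i$ is observed and an action $a$ is chosen, active ($a=1$) or passive ($a=0$). The action is held for a random number of periods, with mean $m_i^a$, and the project then reaches its next decision epoch in state $k$ with probability $p_{ik}^a$. This is the semi-Markov restless bandit of Ni\~no-Mora~\cite{nm20}, with integer stage lengths and unit resource consumption while active.

The main use of the project's Whittle index~\cite{whit88} is in the multi-armed problem, in which $M$ of $N$ projects must be active in every period. The \emph{Whittle index policy} gives the places that become vacant to the highest-index projects among those at a decision epoch. Whittle conjectured, in the Markovian setting, that this policy is asymptotically optimal as $N\to\infty$ with $M/N$ fixed.

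The fast-pivoting algorithm of~\cite{nm20} computes the index from an initial simplex tableau. Section~5.1 of that paper shows that, as the discount rate vanishes, the stage-length distributions drop out of the tableau, and only the means $m_i^a$ remain. The average-criterion index is thus \emph{insensitive}, in the language of queueing theory. So is Whittle's upper bound on the optimal reward. A planner who knows only the means can therefore compute both the policy and the reward that it is supposed to approach. We ask whether the means also determine whether it does approach that reward.

We call the transition probabilities, reward rates and mean lengths the project's \emph{skeleton}, and a choice of stage-length distributions with these means a \emph{timing}. Timings are required to give positive probability to every length from one up to some maximum, which rules out failures due merely to periodicity. For irreducible skeletons with distinct index values, the results are as follows.

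First, if $n=2$, the index policy is asymptotically optimal under every timing (Theorem~\ref{t:two}).

Second, if $n\geqslant3$ and the means exceed two periods, then for every skeleton and every ratio $M/N$ there are timings under which the index policy collapses (Theorem~\ref{t:collapse}). Its long-run reward, from any initial configuration, comes arbitrarily close to that of the \emph{static} policy, which keeps the same $M$ projects active forever. This can be an arbitrarily small fraction of the optimum. The same holds for every priority rule, and one particular rule never does worse than the static policy. Hence the static value is the exact max--min value of priority rules that know only the means (Corollary~\ref{c:main}).

Third, failure does not need a stage's length to depend on the next state, as it does in Theorem~\ref{t:collapse} and as the model of~\cite{nm20} allows. If the state at which Whittle's relaxation randomizes is neither the highest nor the lowest, then after any sufficiently fine subdivision of the period there is a timing without such dependence under which the policy is asymptotically suboptimal (Theorem~\ref{t:indep}).

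\subsection*{Structure of the Paper}
Section~\ref{s:lit} surveys earlier work, and Section~\ref{s:rev} sets up the model. Section~\ref{s:ground} collects mean-field tools and bounds that hold for all timings. Section~\ref{s:main} proves the dichotomy between two and three states. Section~\ref{s:indep} treats lengths that are independent of the next state. Sections~\ref{s:disc} and~\ref{s:concl} discuss and summarize the results.

\section{Review of Related Literature}
\label{s:lit}
Indexation of semi-Markov restless projects was developed in~\cite{nm06,nm20}. That work, like the subsequent faster algorithm of Gast, Gaujal and Khun~\cite{ggk}, concerns a single project.

For the multi-armed problem with Markovian projects in continuous time, Weber and Weiss~\cite{ww90,ww91} proved Whittle's conjecture when the mean-field dynamics have a globally attracting fixed point. They showed that this is automatic with at most three states, and gave a counterexample with four. Verloop~\cite{verloop} extended the sufficient condition to other priority policies. In discrete time, Gast, Gaujal and Yan~\cite{ggy} exploited the piecewise affine form of the mean-field map to obtain exponential convergence rates, and found three-state instances with attracting cycles by numerical search. The role of local instability of the fixed point is studied by Hong, Xie, Chen and Wang~\cite{hong2}. The counterexamples in this literature come from suitable choices of the transition probabilities. Here the transition probabilities, rewards and indices are arbitrary and given, and only features of the model that the index does not see are varied.

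Policies that attain Whittle's bound without a global attractor are constructed in~\cite{hong1,yan}. We borrow the alignment coefficient of Yan~\cite{yan}. Proposition~\ref{p:attain} adapts his ``align and steer'' policy to stages that cannot be interrupted, and the proof of Theorem~\ref{t:two} applies the same coefficient to the index policy itself.

Durations of actions have received less attention. Guha, Munagala and Shi~\cite{gms} give approximation algorithms for a special class of restless bandits with plays of varying length, and Fu et al.~\cite{fu} use a semi-Markov formulation for job assignment in server farms. We know of no general result on how the asymptotic optimality of an index policy depends on the stage-length distributions.

Two classical ideas underlie the negative results. Theorem~\ref{t:collapse} compares exponential rates of entering and leaving a set, in the manner of Freidlin and Wentzell~\cite{fw}. Theorem~\ref{t:indep} produces a piecewise affine analogue of a supercritical Hopf bifurcation. Both are proved directly.

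\section{Review of Average-Criterion Indexation for Semi-Markov Projects}
\label{s:rev}

\subsection{Skeletons, Timings and the Whittle Index}
A \emph{skeleton} consists of stochastic matrices $(p_{ik}^a)$ on $\cN$, where $n\geqslant2$, means $m_i^a>1$, and rewards $R_i^a$ earned per period during an $(i,a)$-stage. Put $r_i^a\triangleq R_i^am_i^a$. For $S\subseteq\cN$, the \emph{$S$-active policy} takes the active action exactly at the epochs with state in $S$. We write $F^S$ for its long-run reward per period and $G^S$ for its long-run fraction of active periods.

\begin{assumption}
\label{a:irr}
The embedded chain is irreducible under every $S$-active policy.
\end{assumption}

\begin{definition}[Timing]
A \emph{timing} specifies integers $K_i^a\geqslant2$ and, whenever $p_{ik}^a>0$, a strictly positive probability mass function $h_{ik}^a$ on $\{1,\dots,K_i^a\}$, such that $\sum_{k,s}s\,p_{ik}^ah_{ik}^a(s)=m_i^a$. An $(i,a)$-stage has \emph{outcome} $(k,s)$, that is, next state $k$ and length $s$, with probability $p_{ik}^ah_{ik}^a(s)$. The timing is \emph{independent} if $h_{ik}^a$ does not depend on $k$.
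\end{definition}

When each active period is charged a price $\lambda$, the optimality equations for the gain $\phi$ and the bias $v$ are (see \cite[Ch.~11]{put})
\begin{equation}
\label{e:dp}
v_i=\max_{a\in\{0,1\}}\Big\{r_i^a-(\lambda a+\phi)m_i^a+\sum_kp_{ik}^av_k\Big\},\qquad i\in\cN .
\end{equation}
The project is \emph{indexable}, with \emph{Whittle index} $\lambda_i^*$, if the active term minus the passive term in~\eqref{e:dp} always has the sign of $\lambda_i^*-\lambda$. This is a property of the skeleton.

\begin{assumption}
\label{a:ind}
The skeleton is indexable, with $\lambda_1^*<\dots<\lambda_n^*$.
\end{assumption}

Let $S_j\triangleq\{j+1,\dots,n\}$. Each $S_j$ is the unique maximizer of $F^S-\lambda G^S$ on an interval of prices, and these intervals increase with $j$. Comparing consecutive sets gives $0=G^{S_n}<\dots<G^{S_0}=1$.

\subsection{The Multi-Armed Problem and Its Relaxation}
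Fix a rational $\rho\in(0,1)$, and let $N$ range over the integers for which $M=\rho N$ is an integer. There are $N$ copies of the project, whose stages have independent outcomes, and exactly $M$ are active in each period. A project whose stage has just ended is \emph{free}. The controller must start as many active stages among the free projects as have just ended, which is always possible.

A \emph{priority policy} does so by a fixed ranking of the states. The index policy uses the ranking $1<\dots<n$. Ties between projects in the same state do not affect rewards, and we break them in favor of projects that have just been active.

Let $V_N$ be the long-run expected average reward, per project and period, of the policy under discussion, and let $V_N^*$ be the optimal such reward. Initial configurations are arbitrary throughout. A policy is \emph{asymptotically optimal} if $V_N^*-V_N\to0$.

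The long-run rates $u_i^a\geqslant0$ at which $(i,a)$-stages begin, per project and period, satisfy
\begin{equation}
\label{e:lp}
u_k^0+u_k^1=\sum_{i,a}u_i^ap_{ik}^a,\qquad \sum_im_i^1u_i^1=\rho,\qquad\sum_im_i^0u_i^0=1-\rho .
\end{equation}
Hence $V_N^*$ is at most \emph{Whittle's bound} $\bar V$, the maximum of $\sum r_i^au_i^a$ subject to~\eqref{e:lp}. The static policy earns $\Vst\triangleq\rho F^{\cN}+(1-\rho)F^\emptyset$. Both values depend only on the skeleton and on $\rho$.

Choose a \emph{critical state} $j$, that is, one with $G^{S_j}\leqslant\rho\leqslant G^{S_{j-1}}$. The stage types $(i,0)$ with $i>j$ and $(i,1)$ with $i<j$ are called \emph{mistakes}. A mixture $u^*$ of the rates of the $S_j$- and $S_{j-1}$-active policies satisfies~\eqref{e:lp} and contains no mistakes.

\begin{lemma}
\label{l:gap}
There are constants $c_i^a\geqslant0$, positive exactly for the mistakes, such that every solution of~\eqref{e:lp} satisfies $\bar V-\sum r_i^au_i^a=\sum c_i^au_i^a$. In particular, $\Vst<\bar V$.
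\end{lemma}
\begin{proof}
Let $c_i^a$ be the slack of action $a$ in~\eqref{e:dp} at $\lambda=\lambda_j^*$. Multiplying by $u_i^a$ and summing gives $\sum r_i^au_i^a=\phi+\lambda_j^*\rho-\sum c_i^au_i^a$. Taking $u=u^*$ shows that $\bar V=\phi+\lambda_j^*\rho$. Under the static policy all rates are positive.
\end{proof}

\section{Groundwork: Mean-Field Limits and Bounds Valid for All Timings}
\label{s:ground}

\subsection{The Mean-Field Map}
The \emph{configuration} $X_t$ lists, for $0\leqslant s<K_i^a$, the fraction $X_t(i,a,s)$ of projects that spend period $t$ in an $(i,a)$-stage begun in period $t-s$. It lies in the compact set $\cD$ of nonnegative row vectors with active mass $\rho$ and passive mass $1-\rho$. Under each policy considered below, $X_t$ is a finite Markov chain, so $V_N$ is the mean reward under one of its stationary laws. Our estimates hold for all of these laws.

Given a nonnegative vector $x$, let $y_k(x)$ be the expected mass that becomes free in state $k$ one period later, and let $b(x)$ be the expected active mass that becomes free. The \emph{mean-field map} $\Phi$ of a priority policy ages the remaining mass and activates the highest-ranked $b(x)$ units of free mass. It is Lipschitz, and it preserves the active and the passive mass. Hoeffding's inequality gives constants $C,c>0$ with
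\begin{equation}
\label{e:conc}
\Prob\{\|X_{t+1}-\Phi(X_t)\|>\zeta\mid X_t\}\leqslant Ce^{-c\zeta^2N},\qquad\zeta>0 .
\end{equation}
For the index policy, a fixed point $x^*$ of $\Phi$ is obtained by letting $x^*(i,a,s)$ be $u_i^{*a}$ times the probability that an $(i,a)$-stage lasts more than $s$ periods. The next lemma is standard.

\begin{lemma}
\label{l:inv}
Let $\Psi\colon\cD\to\cD$ be continuous, and suppose that $X_{t+1}-\Psi(X_t)\to0$ in probability as $N\to\infty$, uniformly in $X_t$. Let $\mu$ be a weak limit point of stationary laws.
\begin{itemize}
\item[\textup{(a)}] The law $\mu$ is invariant under $\Psi$.
\item[\textup{(b)}] If $\delta$ is continuous and $\delta\circ\Psi\geqslant\delta$, then $\delta$ is constant along the orbit of $\mu$-almost every point.
\end{itemize}
\end{lemma}
\begin{proof}
For continuous $f$, pass to the limit in $\Ex f(X_{t+1})=\Ex f(X_t)$ to get (a). For (b), the nonnegative function $\delta\circ\Psi^t-\delta$ has integral zero.
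\end{proof}

\begin{proposition}
\label{p:attain}
Under every timing, $V_N^*\to\bar V$.
\end{proposition}
\begin{proof}
Following~\cite{yan}, let $\delta(x)$ be the largest $\delta$ with $x\geqslant\delta x^*$, and write $x=\delta(x)x^*+z$. Let $\Psi_0$ be defined like $\Phi$, except that the same fraction of the free mass is activated in every state. The map $\Psi(x)\triangleq\delta(x)x^*+\Psi_0(z)$ is continuous and does not decrease $\delta$. The policy that picks the feasible next configuration nearest to $\Psi(X_t)$ satisfies the hypothesis of Lemma~\ref{l:inv}.

Suppose that $x\neq x^*$ and that $\delta$ is constant along its orbit. Then $\Psi^t(x)=\delta(x)x^*+\Psi_0^t(z)$, and $z$ has both active and passive mass. Some of each becomes free in every period, so the activated fraction lies strictly between $0$ and $1$. The support of $\Psi_0^t(z)$ therefore evolves like that of a single project whose actions are chosen by tossing a coin. That chain on the triples $(i,a,s)$ is irreducible, and it is aperiodic because lengths $1$ and $2$ are both possible. Thus $\Psi_0^t(z)$ is eventually strictly positive and $\delta$ increases, a contradiction. Hence $\mu$ is the point mass at $x^*$, whose reward is $\bar V$.
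\end{proof}

Asymptotic optimality is therefore equivalent to $V_N\to\bar V$.

\subsection{Exchanges}
In each period, as many projects turn from active to passive as turn the other way. Pair them arbitrarily, and call each pair an \emph{exchange}. It has type $(i,k)$ if the released project is in state $i$ and the newly engaged one is in state $k$. Under a priority policy, $k$ is always ranked strictly above $i$.

Let $v^1$ and $v^0$ be bias vectors of the always-active and always-passive policies:
\[
v_i^1=r_i^1-F^{\cN}m_i^1+\sum_kp_{ik}^1v_k^1,\qquad v_i^0=r_i^0-F^{\emptyset}m_i^0+\sum_kp_{ik}^0v_k^0 .
\]
Put $\nu_i\triangleq v_i^1-v_i^0$. Up to an additive constant, this index is determined by the skeleton.

\begin{lemma}
\label{l:exch}
For a priority policy, $V_N-\Vst$ is the sum over $(i,k)$ of $\nu_k-\nu_i$ times the long-run rate of $(i,k)$-exchanges per project and period. In particular, a ranking by $\nu$ gives $V_N\geqslant\Vst$ for every timing and every $N$.
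\end{lemma}
\begin{proof}
By~\eqref{e:lp}, the net rate at which projects turn active in state $k$ is $s_k=u_k^1-\sum_iu_i^1p_{ik}^1=-(u_k^0-\sum_iu_i^0p_{ik}^0)$. Multiplying the bias equations by $u_i^a$ and summing gives $V_N=\Vst+\sum_k\nu_ks_k$.
\end{proof}

\section{The Dichotomy between Two and Three States}
\label{s:main}

\subsection{Two States}

\begin{theorem}
\label{t:two}
If $n=2$, the index policy is asymptotically optimal for every $\rho$ and every timing.
\end{theorem}
\begin{proof}
Under $\Phi$, the masses that begin stages of types $(2,1)$, $(2,0)$, $(1,1)$ and $(1,0)$ are, respectively,
\begin{equation}
\label{e:two}
\min(y_2,b),\qquad(y_2-b)^+,\qquad(b-y_2)^+,\qquad\min(y_1,\,y_1+y_2-b).
\end{equation}
Let $x^\circ$ be the stationary distribution of one project under the $\{2\}$-active policy. It is supported on stages of types $(2,1)$ and $(1,0)$, and $y_2(x^\circ)=b(x^\circ)$. Hence~\eqref{e:two} gives
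\[
\Phi(\delta x^\circ+z)=\delta x^\circ+\Phi(z)\qquad\text{for }\delta\geqslant0,\ z\geqslant0 .
\]
It follows that $\delta(x)\triangleq\max\{\delta\colon x\geqslant\delta x^\circ\}$ does not decrease along orbits.

Write $x=\delta(x)x^\circ+z$, and suppose that $z$ has both active and passive mass. Then $0<b<y_1+y_2$ all along the orbit of $z$. By Assumption~\ref{a:irr}, mass in a stage begun in either state produces free mass in the other state in the next period. Some mass begins a stage in period $1$, and part of it is still in that stage in period $2$. So stages begun in both states are present in period $2$, and $y_1,y_2>0$ from then on. By~\eqref{e:two}, stages of types $(2,1)$ and $(1,0)$ then begin in every period. Thus $\Phi^t(z)$ is eventually positive on the support of $x^\circ$, and $\delta$ increases strictly.

By Lemma~\ref{l:inv}, for $\mu$-almost every $x$ the remainder $z$ is therefore zero, purely active or purely passive. If it is zero, $x$ contains no mistakes. If it is nonzero and purely active, then $\rho>G^{\{2\}}$, so the only mistake is $(2,0)$, and $x$ has no such mass. If it is nonzero and purely passive, then $\rho<G^{\{2\}}$, so the only mistake is $(1,1)$, and again $x$ has none. Lemma~\ref{l:gap} gives $V_N\to\bar V$.
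\end{proof}

\subsection{Three or More States: A Parity Timing}

\begin{theorem}
\label{t:collapse}
Let $n\geqslant3$ and $m_i^a>2$ for all $(i,a)$. For every $\rho$, every priority policy and every $\eta>0$, there is a timing under which
\[
\limsup_{N\to\infty}|V_N-\Vst|\leqslant\eta .
\]
\end{theorem}

The proof does not use Assumption~\ref{a:ind}, so we number the states by increasing priority. The idea is to give every project a binary label such that exchanges occur only between opposite labels, and such that the policy itself converts a small minority to the label of the majority. Define
\[
\sigma^1(i)\triangleq1_{\{i=n\}},\qquad\sigma^0(i)\triangleq1_{\{i>1\}} .
\]
These functions agree in states $1$ and $n$, and differ in the \emph{intermediate} states $2,\dots,n-1$. Call an outcome $(k,s)$ of an $(i,a)$-stage, with $p_{ik}^a>0$, \emph{regular} if
\[
s\equiv\sigma^a(k)-\sigma^a(i)\pmod2 .
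\]

Fix an integer $K\geqslant4n+2$ with $K-1>\max m_i^a$. Choose $K_i^a\in\{K,K+1\}$ to be the length of some regular outcome. Since $2<m_i^a<K-1$, there is a mass function $\bar h_{ik}^a$ with mean $m_i^a$ that is positive exactly on the regular lengths up to $K_i^a$. Let $\tilde h_{ik}^a$ have the same mean and be positive on all of $\{1,\dots,K_i^a\}$. Our timing is
\[
h_{ik}^a\triangleq(1-\varepsilon)\bar h_{ik}^a+\varepsilon\tilde h_{ik}^a,\qquad0<\varepsilon\leqslant1/2 .
\]
Every regular outcome has probability at least some $\theta>0$ that does not depend on $\varepsilon$. A stage of any age still has a regular outcome available. So in any given period it ends irregularly with conditional probability at most $\varepsilon/\theta$.

A project in an $(i,a)$-stage begun in period $t$ has \emph{label} $t+\sigma^a(i)$ modulo $2$. A project that is free in state $k$ at the start of period $t$, after a stage with action $a$, has label $t+\sigma^a(k)$ until the decision is made. A label can thus change only through an irregular outcome, or through a change of action in an intermediate state. Moving the time origin by one period interchanges the two labels.

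We use the following counts for period $t$. The number of projects with label $1$ is $Z_t^-$ before the decision and $Z_t$ after it. The number of stages that have just ended irregularly is $I_t$, so that $Z_t^-\leqslant Z_{t-1}+I_t$. The number of exchanges is $E_t$. Finally, $B_t$ is the number of active stages that have just ended in state $1$ if $t$ is even, and the number of passive stages that have just ended in state $n$ if $t$ is odd.

\begin{lemma}
\label{l:labels}
\mbox{}
\begin{itemize}
\item[\textup{(a)}] The two projects in an exchange have opposite labels. Hence $E_t\leqslant Z_t^-$ and $Z_t\leqslant2Z_t^-$.
\item[\textup{(b)}] If $B_t\geqslant Z_t^-$, the decision gives label $0$ to every free project in an intermediate state and changes no other label. Hence $Z_t\leqslant Z_t^-$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) In an $(i,k)$-exchange, $i<k$. The released project has label $t+\sigma^1(i)=t$, and the other has label $t+\sigma^0(k)=t+1$.

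(b) Let $t$ be even. Free projects that were passive and are now above state $1$ have label $1$, so there are at most $B_t$ of them. The vacant places then suffice for all free projects above state $1$. Those in intermediate states are therefore engaged, and get label $t\equiv0$.

Let $t$ be odd. Free projects that were active and are now below state $n$ have label $1$, so there are at most $B_t$ of them. All vacant places then go to state $n$. The projects in intermediate states are therefore rested, and get label $t+1\equiv0$.
\end{proof}

\subsection{Entering and Leaving Consensus}
We first show that the labels can be brought into agreement at an exponential cost that does not depend on $\varepsilon$.

\begin{lemma}
\label{l:enter}
There are $T_0$ and $C_0$, independent of $\varepsilon$ and $N$, such that from any configuration all labels agree after $T_0$ periods with probability at least $e^{-C_0N}$.
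\end{lemma}
\begin{proof}
We prescribe a regular outcome for each of the at most $N(T_0+1)$ stages involved. Each prescription is met with probability at least $\theta$, so it suffices to reach agreement in a bounded time.

Give the initial stages any regular outcomes. By default, give each new stage a regular length at most $4$ such that the next epoch is congruent to $0$ or $1$ modulo $4$ if the stage is active, and to $2$ or $3$ if it is passive. This can be done for any possible next state, since two of the lengths $1,\dots,4$ are regular and they differ by $2$. Once the initial stages have ended, active and passive projects are never free together, so there are no exchanges. By symmetry, assume that at least $M/2$ active projects then have label $0$.

We now arrange meetings. Starting in a period $t_0$, select equally many active projects with label $0$ and passive projects with label $1$. Let $t^*$ be the even number in $\{t_0+4n+1,t_0+4n+2\}$. After their current stages, lead the selected active projects to state $1$ and the selected passive ones to state $2$, each along a path of between $1$ and $n$ stages. Use default lengths, except for the last stage, which is made to end at $t^*$. Its length is at most $K$, and it is regular because of the project's label. Any default stage of an unselected project that would end at $t^*$ is prolonged by four periods.

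Only the selected projects are free at $t^*$. They all change action, and they all leave with label $0$. The number of active projects with label $0$ is unchanged. So after at most $\lceil2/\rho\rceil$ meetings every passive project has label $0$.

Next, select equally many active projects with label $1$ and passive projects with label $0$. Let them meet in the same way in an odd period, in states $2$ and $n$ respectively. Again they all change action and leave with label $0$. At most $\lceil1/(1-\rho)\rceil$ such meetings produce agreement, which the default rule preserves.
\end{proof}

The next lemma supplies the two facts that make a small minority disappear.

\begin{lemma}
\label{l:supply}
The following hold with constants that are independent of $\varepsilon$ and $N$.
\begin{itemize}
\item[\textup{(a)}] There are $L$ and $c>0$ such that, for $t\geqslant L$ and given the history up to period $t-L$, the event
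\begin{equation}
\label{e:unlucky}
Z_{t-L}\leqslant cN\quad\text{and}\quad B_t+\sum_{t-L<s<t}E_s<2cN
\end{equation}
has probability at most $e^{-cN/2}$.
\item[\textup{(b)}] The number of projects with no decision epoch in state $2$ during a given window of $W$ periods is stochastically dominated by a binomial variable with parameters $N$ and $\pi_W$, where $\pi_W\to0$ as $W\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $L=K+4n+1$ and $c=\theta^{2n}\min(\rho,1-\rho)/8$. Let $t$ be even. Consider a project that is active with label $0$ in period $t-L$, and imagine that it is never released. After a regular end of its current stage, between $4n$ and $L-1$ periods remain until $t$. There is an active walk to state $1$ with between $n$ and $2n-1$ stages. Regular lengths along it can add up to any number of the right parity between $4n$ and $n(K-1)\geqslant L-1$, and label $0$ ensures that the remaining time has the right parity. So the project ends a stage in state $1$ at time $t$ with probability at least $\theta^{2n}$.

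These imagined trajectories are independent, and there are at least $\rho N/2$ of them when $Z_{t-L}\leqslant cN$. By the Chernoff bound, at least $2cN$ succeed, except with probability $e^{-cN/2}$. Couple each real project with its imagined trajectory until it is released. Every success is then counted either by $B_t$ or by an earlier exchange. For odd $t$, argue in the same way with passive projects and state $n$.

(b) Give state $2$ depth $0$. Recursively, give depth $l$ to every remaining state that has a successor of smaller depth under \emph{each} action. All states receive a depth, since otherwise the remaining ones would form a closed set under some $S$-active policy.

Generate the next states of the stages that a project begins in the window from its own sequence of independent uniform variables. Arrange that, outside state $2$, a value below $\theta$ lowers the depth. Then $n$ consecutive such values force a visit to state $2$, whatever actions are taken. Every project begins and completes at least $W/(K+1)-2$ stages in the window. Splitting these into groups of $n$ proves the claim.
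\end{proof}

In contrast with Lemma~\ref{l:enter}, the cost of leaving approximate agreement can be made arbitrarily large.

\begin{lemma}
\label{l:stay}
For all $\eta,C'>0$ there are $\eta_1\in(0,\eta]$ and $T\geqslant T_0$ such that, for all small $\varepsilon$ and all large $N$, the bound $Z_0\leqslant\eta_1N$ implies $\Prob\{Z_T>\eta_1N\}\leqslant e^{-C'N}$.
\end{lemma}
\begin{proof}
Call a period $t\geqslant1$ \emph{unlucky} if $t<L$ or if~\eqref{e:unlucky} holds. Choose the constants in the following order:
\begin{itemize}
\item an integer $k$ with $kc/2>C'$, and $J=(k+1)L$;
\item $\eta_1\leqslant\eta$ with $2^{J+1}\eta_1\leqslant c/L$, and $\eta_2=2^{-J-1}\eta_1$;
\item $W\geqslant T_0$ with $2\pi_W^{\eta_2}<e^{-C'}$, and $T=(J+1)W$;
\item $\varepsilon$ so small that $2^T(\varepsilon/\theta)^{\eta_2}<e^{-C'}$.
\end{itemize}
Split the periods $1,\dots,T$ into $J+1$ windows of length $W$. We discard three events.

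The first is that more than $J$ periods are unlucky. Then~\eqref{e:unlucky} holds in some $k$ periods that are congruent modulo $L$, so this event has probability at most $T^ke^{-kcN/2}$. The second is that in some window more than $\eta_2N$ projects miss state $2$. It has probability at most $(J+1)(2\pi_W^{\eta_2})^N$. The third is that $I_1+\dots+I_T>\eta_2N$. It has probability at most $2^{NT}(\varepsilon/\theta)^{\eta_2N}$. For large $N$, the three bounds add up to less than $e^{-C'N}$.

Outside these events, let $J_t$ count the unlucky periods up to $t$. We claim that
\begin{equation}
\label{e:growth}
Z_t\leqslant2^{J_t}(Z_0+I_1+\dots+I_t),\qquad t\leqslant T .
\end{equation}
If this holds before $t$, then $E_s\leqslant Z_s^-\leqslant2^{J+1}\eta_1N\leqslant cN/L$ for all $s\leqslant t$. If $t$ is unlucky, Lemma~\ref{l:labels}(a) gives~\eqref{e:growth}. If it is not, then $Z_{t-L}\leqslant cN$ and the failure of~\eqref{e:unlucky} give $B_t\geqslant cN\geqslant Z_t^-$. Lemma~\ref{l:labels}(b) then applies and gives~\eqref{e:growth}.

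Some window contains no unlucky period. By Lemma~\ref{l:labels}(b), a project with label $1$ at its end has either missed state $2$ or had an irregular outcome in that window. Restarting~\eqref{e:growth} from there yields $Z_T\leqslant2^J\cdot2\eta_2N=\eta_1N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:collapse}]
Apply Lemma~\ref{l:stay} with $C'=C_0+1$. Let $\mathcal C$ be the set of configurations in which one of the labels is carried by at most $\eta_1N$ projects. This set does not depend on the time origin. In $T$ periods, the chain moves from $\mathcal C$ to its complement with probability at most $e^{-C'N}$. By Lemma~\ref{l:enter}, applied to the last $T_0$ periods, it moves from any configuration into $\mathcal C$ with probability at least $e^{-C_0N}$.

Under a stationary law the two flows balance, so the complement of $\mathcal C$ has probability at most $e^{-N}$. By Lemma~\ref{l:labels}(a), applied to the minority label, the stationary rate of exchanges per project is at most $\eta_1+\varepsilon/\theta+e^{-N}$. Lemma~\ref{l:exch} now gives
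\[
\limsup_{N\to\infty}|V_N-\Vst|\leqslant\big(\max_i\nu_i-\min_i\nu_i\big)(\eta_1+\varepsilon/\theta),
\]
which can be made arbitrarily small.
\end{proof}

Together with Proposition~\ref{p:attain} and Lemmas~\ref{l:gap} and~\ref{l:exch}, the two theorems answer our question.

\begin{corollary}
\label{c:main}
Suppose that all $m_i^a>2$, and fix $\rho$.
\begin{itemize}
\item[\textup{(a)}] The Whittle index policy is asymptotically optimal under every timing if and only if $n=2$.
\item[\textup{(b)}] If $n\geqslant3$, then
\[
\max_{\text{rankings}}\ \inf_{\text{timings}}\ \liminf_{N\to\infty}V_N=\Vst<\bar V,
\]
and a ranking by $\nu$ attains the maximum.
\end{itemize}
\end{corollary}

For an example, let $n=3$, $m_i^a=3$, $R^0=0$ and $R^1=(0,\rho,1)$. Let every stage lead to states $1,2,3$ with probabilities $(1-\rho)/2,(1-\rho)/2,\rho$. Then $\lambda_i^*=R_i^1$, $\bar V=\rho$ and $\Vst<2\rho^2$. With one-period stages, the index policy would be exactly optimal. Under a suitable timing, it earns less than a fraction $2\rho$ of the optimum for all large $N$.

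\section{Extension to Independent Timings}
\label{s:indep}
Multiplying all the means by a common factor, with the reward rates fixed, amounts to shortening the period. It changes neither the indices nor the values $G^S$ and $\bar V$.

\begin{theorem}
\label{t:indep}
Suppose that $G^{S_j}<\rho<G^{S_{j-1}}$ with $1<j<n$. For every sufficiently large $c$, there is an independent timing with means $c\,m_i^a$ under which the index policy satisfies $\liminf_{N\to\infty}(V_N^*-V_N)>0$.
\end{theorem}

We will make $x^*$ slightly unstable in one oscillating mode, and arrange that the mistakes caused by the oscillation keep it from growing further. The system is then held at a positive distance from $x^*$, whatever the dynamics may do elsewhere. Throughout this section $S=S_j$.

\subsection{The Tableau at a Complex Discount Factor}
Let $\mathbf P$ be the transition matrix of one project on the triples $(i,a,s)$ under the $S$-active policy. It is unichain and aperiodic. Let $\mathbf q$ be the column vector with $\mathbf q(i,a,s)=a$. Let $\mathbf d_i$ be the row vector with entries $1$ at $(i,1,0)$, $-1$ at $(i,0,0)$, and $0$ elsewhere. For a complex discount factor $w$, put
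\[
\mathbf G(w)\triangleq(\mathbf I-w\mathbf P)^{-1}\mathbf q,\qquad g_i(w)\triangleq\mathbf d_i\mathbf G(w).
\]
Thus $g_i$ is the \emph{marginal resource metric} $g_i^S$ of~\cite{nm20}.

To avoid mistakes from configuration $x$, the policy would have to start active and passive stages in state $j$ with the respective masses
\[
u_+(x)\triangleq\rho-x\mathbf P\mathbf q,\qquad u_-(x)\triangleq(x\mathbf P)(j,0,0)-u_+(x).
\]
Their values $u_\pm^*$ at $x^*$ are positive. Let $e_i=e_i(x)$ be the mass of the mistakes that $\Phi$ starts in state $i$, and let $e=\sum_ie_i$. Then $\sum_{i>j}e_i=(-u_+)^+$, $\sum_{i<j}e_i=(-u_-)^+$, and
\begin{equation}
\label{e:phi}
\Phi(x)=x\mathbf P+u_+(x)\mathbf d_j+\sum_{i<j}e_i(\mathbf d_i-\mathbf d_j)-\sum_{i>j}e_i(\mathbf d_i-\mathbf d_j).
\end{equation}
Where $e=0$, the map is affine with linear part $\mathbf J\triangleq\mathbf P-\mathbf P\mathbf q\mathbf d_j$. Since $\mathbf J\mathbf 1=\mathbf 1$ and $\mathbf J\mathbf q=0$, this matrix preserves the space $\mathcal T\triangleq\{\xi\colon\xi\mathbf 1=\xi\mathbf q=0\}$ parallel to $\cD$.

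Let $z_\tau=z_\tau(w)$ be the generating function of the length of a stage of type $\tau=(i,a)$. Start in state $j$ with action $a$, follow the $S$-active policy, and let $\tau_1,\dots,\tau_\ell$ be the stage types used until the return to $j$. None of them is a mistake. Define
\[
W^a\triangleq\Ex\sum_{k\leqslant\ell,\ \tau_k\text{ active}}z_{\tau_1}\cdots z_{\tau_{k-1}}(1-z_{\tau_k}),
\]
and define $U^a$ by the same sum over the passive stages. Put
\[
\mathbf M\triangleq\begin{pmatrix}W^1&W^0\\U^1&U^0\end{pmatrix},\qquad D\triangleq\det\mathbf M,\qquad\hat D(w)\triangleq\frac{D}{(1-w)^2}.
\]
The cycle length has generating function $\psi^a=1-W^a-U^a$. The quantities $\Gamma^a\triangleq(1-w)\mathbf G(j,a,0)$ satisfy $\Gamma^a=W^a+\psi^a\Gamma^0$, and hence
\begin{equation}
\label{e:gj}
\Gamma^0=\frac{W^0}{W^0+U^0},\qquad(1-w)g_j=\frac{D}{W^0+U^0}.
\end{equation}
We also need the ratio $a_{jj}\triangleq(W^1+U^1)/(W^0+U^0)$, which is the \emph{pivot} $a_{jj}^S$ of~\cite{nm20}.

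Since $\ell$ has an exponential tail, $\mathbf M$ is analytic in $(z_\tau)$ near the closed unit polydisc. Write $\mathbf M=\mathbf L(\mathbf 1-z)+O(\|\mathbf 1-z\|^2)$, where the coefficients of the linear map $\mathbf L$ are expected numbers of stages per cycle. The entries $l_{11},l_{12},l_{21},l_{22}$ of $\mathbf L(m)$ are the mean active and passive times in the two cycles. They are all positive, because $1<j<n$. Moreover, $\det\mathbf L(m)>0$, because $G^{S_{j-1}}>G^{S_j}$.

The map $\mathbf L$ is onto the real $2\times2$ matrices. Indeed, types $(j,1)$ and $(j,0)$ affect only one diagonal entry each. Type $(n,1)$ affects only the first row, including its off-diagonal entry, and type $(1,0)$ does the same for the second row.

\begin{lemma}
\label{l:spec}
Consider an independent timing.
\begin{itemize}
\item[\textup{(a)}] The eigenvalues of $\mathbf J$ on $\mathcal T$ with modulus at least $1$ are the reciprocals of the zeros of $\hat D$ in the closed unit disc, with the same multiplicities.
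\item[\textup{(b)}] Let $w$ be such a zero, simple and nonreal, and put $Y(x)\triangleq(x-x^*)\mathbf G(w)$. Let $\xi(x)$ be the component of $x-x^*$ in the invariant complement of the eigenspaces of $1/w$ and $1/\bar w$. Then
\begin{equation}
\label{e:mode}
Y(\Phi(x))=\frac{Y(x)}{w}+\sum_{i\neq j}\kappa_ie_i,\qquad u_\pm(x)=u_\pm^*-\re\frac{\beta_\pm Y(x)}{w}+O(\|\xi(x)\|),
\end{equation}
where $\kappa_i=-g_i(w)$ for $i>j$, $\kappa_i=g_i(w)$ for $i<j$, and
\[
\beta_+=-\frac{2}{wg_j'(w)},\qquad\beta_-=\frac{2a_{jj}}{wg_j'(w)} .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) The rank-one determinant formula and~\eqref{e:gj} give
\[
\det(\mathbf I-w\mathbf J)=\det(\mathbf I-w\mathbf P)\,g_j(w)=\det(\mathbf I-w\mathbf P)\,\frac{1-w}{1-\psi^0(w)}\,\hat D(w).
\]
In the closed disc, the factor multiplying $\hat D$ has no pole and only a simple zero at $w=1$. That zero accounts for the eigenvalue $1$ on the quotient by $\mathcal T$.

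(b) Multiply~\eqref{e:phi} by $\mathbf G$, and use $w\mathbf P\mathbf G=\mathbf G-\mathbf q$ and $g_j(w)=0$. This gives the first identity. The row vector $\mathbf l\triangleq\mathbf d_j(\mathbf I-w\mathbf P)^{-1}$ satisfies
\[
\mathbf l\mathbf q=0,\qquad w\mathbf l\mathbf P=\mathbf l-\mathbf d_j,\qquad\mathbf l\mathbf G=wg_j'(w),\qquad\mathbf l(j,0,0)=\frac{\psi^1-1}{1-\psi^0}=-a_{jj}.
\]
Hence $w\mathbf l\mathbf J=\mathbf l$ and $x-x^*=2\re\big(Y\mathbf l/(wg_j')\big)+\xi$. The linear parts of $u_+$ and $u_-$ take the values $1/w$ and $-a_{jj}/w$ at $\mathbf l$, which gives the second identity.
\end{proof}

\subsection{Construction of a Critical Timing}
We first find a timing with no unstable mode. It is nearly memoryless in the critical state and highly variable elsewhere.

\begin{lemma}
\label{l:stable}
For every large $c$, there is an independent timing with means $c\,m_\tau$ for which $\hat D$ has no zero in the closed unit disc.
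\end{lemma}
\begin{proof}
Allow unbounded lengths at first. Give types $(j,0)$ and $(j,1)$ geometric lengths. Give every other type the mixture, with the required mean, of the constant $1$ and a geometric length with mean $c^2$. Put $f(w)=1/(1+(c^2-1)(1-w))$, so that $\re(1/f)\geqslant1$ on the disc. For these other types, uniformly on the disc,
\[
z_\tau=w+O(1/c),\qquad\frac{1-z_\tau}{c(1-w)}=m_\tau f(w)+O(1/c).
\]
Let $\tilde W^a,\tilde U^a$ be defined like $W^a,U^a$, but from the stages $\tau_2,\dots,\tau_\ell$ alone, and divided by $c(1-w)$. After the geometric denominators are cleared, the equation $\hat D=0$ becomes
\[
(m_j^1+w\tilde W^1)(m_j^0+w\tilde U^0)=w^2\tilde W^0\tilde U^1 .
\]

Suppose that it has solutions $w_c$ in the disc along a sequence $c\to\infty$. We may assume that $f(w_c)\to f_0$. If $f_0=0$, the limiting equation is $m_j^1m_j^0=0$, which is false. Otherwise $w_c\to1$, and the limiting equation is
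\[
\big(l_{11}+m_j^1(1/f_0-1)\big)\big(l_{22}+m_j^0(1/f_0-1)\big)=l_{12}l_{21}.
\]
Its left side has modulus at least $l_{11}l_{22}>l_{12}l_{21}$, again a contradiction.

Finally, fix a large $c$. Cap each length at a large value, and restore the mean by moving a little mass from length $1$ to length $2$. The coefficients of $(1-z_\tau)/(1-w)$ are tail probabilities, and they change arbitrarily little in $\ell^1$. So $\hat D$ changes arbitrarily little on the closed disc.
\end{proof}

We next stretch this timing, and let each stage end one period early or late with small probability.

\begin{lemma}
\label{l:critical}
For every large $c$, there is an independent timing with means $c\,m_\tau$ such that:
\begin{itemize}
\item[\textup{(a)}] the only zeros of $\hat D$ in the closed disc are simple ones at $w$ and $\bar w$, where $|w|=1$ and $w$ is not a root of unity;
\item[\textup{(b)}] $\re(\beta_+\kappa_i)<0$ for all $i>j$, and $\re(\beta_-\kappa_i)<0$ for all $i<j$;
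\item[\textup{(c)}] there are arbitrarily close independent timings, with the same means and supports, for which these two zeros lie in the open disc and are still the only ones in the closed disc.
\end{itemize}
\end{lemma}
\begin{proof}
Write $m_\tau$ for the scaled means. Since $\mathbf L$ is onto, there is a real vector $\vartheta$ with
\[
\mathbf L(\vartheta)=\mathbf L(m)\mathbf R,\qquad\mathbf R=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Choose an integer $d\geqslant3$ with $\gamma_0\triangleq\cot(\pi/d)>\max_\tau|\vartheta_\tau|/m_\tau$. As $\vartheta$ can be scaled along with $m$, the choice of $d$ does not depend on $c$.

For large $c$, Lemma~\ref{l:stable} provides generating functions $\bar z_\tau$ with means $m_\tau/d$. Let $\tilde z_\tau$ be a generating function with mean $m_\tau$ that gives positive mass to exactly the lengths $1,\dots,d\deg\bar z_\tau$. For real $(\gamma,\gamma')$ in a small disc around $(\gamma_0,0)$, and for each type that is not a mistake, put
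\[
z_\tau(w)=(1-\varepsilon^2)\bar z_\tau(w^d)+\varepsilon^2\tilde z_\tau(w)
+\varepsilon w^d\Big[\gamma m_\tau\Big(\frac{w+w^{-1}}2-1\Big)+(\vartheta_\tau+\gamma'm_\tau)\Big(\frac{w-w^{-1}}2-\frac{w^d-1}d\Big)\Big].
\]
The bracket has a double zero at $w=1$, and its coefficients of $w^{\pm1}$ are positive. So for small $\varepsilon>0$ this is a distribution with full support and mean $m_\tau$. Give each mistake type a fixed distribution with full support and the required mean that is uniform modulo $d$. This is possible for large $c$.

At $\varepsilon=0$, the zeros of $D$ in the closed disc are the $d$th roots of unity, and each is double. For small $\varepsilon$ we therefore need only follow two zeros near each of them. Those near $1$ stay at $1$, where $\hat D=\det\mathbf L(m)\neq0$. For the others, put $\varphi=2\pi k/d$ with $0<k<d$, and $w=e^{\ii\varphi-\varepsilon\alpha}$. Then
\[
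1-z_\tau=\varepsilon(m_\tau A-\ii\vartheta_\tau\sin\varphi)+O(\varepsilon^2),\qquad A\triangleq\alpha+\gamma(1-\cos\varphi)-\ii\gamma'\sin\varphi .
\]
Consequently, as $\varepsilon\to0$,
\begin{equation}
\label{e:limit}
\mathbf M/\varepsilon\to\mathbf L(m)(A\mathbf I-\ii\sin\varphi\,\mathbf R),\qquad D/\varepsilon^2\to\det\mathbf L(m)\,(A^2-\sin^2\varphi).
\end{equation}
Both left sides are analytic in $(\alpha,\gamma,\gamma',\varepsilon)$, including at $\varepsilon=0$. The two zeros therefore tend to
\[
\alpha=\pm\sin\varphi-\gamma(1-\cos\varphi)+\ii\gamma'\sin\varphi .
\]

At $\gamma=\gamma_0$, the larger real part is $(1-\cos\varphi)(|\cot(\varphi/2)|-\gamma_0)$. This vanishes for $k=1$ and $k=d-1$, and is negative otherwise. Since $|w|\leqslant1$ means $\re\alpha\geqslant0$, only one simple zero with $k=1$, and its conjugate, can lie in the closed disc. For that zero, the map $(\gamma,\gamma')\mapsto\alpha$ converges in $C^1$ to
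\[
(\gamma_0-\gamma)(1-\cos\varphi)+\ii\gamma'\sin\varphi,\qquad\varphi=2\pi/d .
\]
For small $\varepsilon$ it is thus a diffeomorphism onto a neighborhood of $0$. Choosing a suitable imaginary $\alpha$ gives (a), and moving it slightly to the right gives (c).

It remains to check (b) for small $\varepsilon$. At our zero $A\to\sin\varphi$, so~\eqref{e:limit} gives
\[
\frac{W^0}\varepsilon\to(l_{12}+\ii l_{11})\sin\varphi,\qquad\frac{U^1}\varepsilon\to(l_{21}-\ii l_{22})\sin\varphi,\qquad\frac{wD'(w)}\varepsilon\to-2\sin\varphi\,\det\mathbf L(m).
\]
Also, $(W^0+U^0)/\varepsilon$ has a nonzero limit, so $\Gamma^0$ is bounded.

For a type $(i,a)$ that is not a mistake, $z_\tau=1+O(\varepsilon)$. Decomposing at the next visit to $j$ then gives $(1-w)\mathbf G(i,a,0)=\Gamma^0+O(\varepsilon)$. For a mistake, $z_\tau=O(\varepsilon)$, so $(1-w)\mathbf G(i,a,0)=a+O(\varepsilon)$. Hence $(1-w)g_i$ equals $\Gamma^0+O(\varepsilon)$ for $i>j$, and $1-\Gamma^0+O(\varepsilon)$ for $i<j$. Now use~\eqref{e:gj}, and note that $a_{jj}U^0=U^1$ when $D=0$. We obtain
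\begin{align*}
\beta_+\kappa_i&=\frac{2W^0}{wD'}+o(1)\to-\frac{l_{12}+\ii l_{11}}{\det\mathbf L(m)},&&i>j,\\
\beta_-\kappa_i&=\frac{2U^1}{wD'}+o(1)\to-\frac{l_{21}-\ii l_{22}}{\det\mathbf L(m)},&&i<j,
\end{align*}
uniformly in $(\gamma,\gamma')$. Both limits have negative real part.
\end{proof}

\subsection{Trapping the Oscillation}
Fix the timing of Lemma~\ref{l:critical}(a,b). Let $r\triangleq\min_\pm u_\pm^*/|\beta_\pm|$. By~\eqref{e:mode}, this is the amplitude $|Y|$ at which mistakes begin.

\begin{lemma}
\label{l:trap}
There is a constant $C_1$ such that, for every small $\eta>0$, some $\zeta\in(0,\eta]$ has the following property. If a sequence in $\cD$ satisfies $\|x_{t+1}-\Phi(x_t)\|\leqslant\zeta$, $|Y(x_0)|\leqslant r$ and $\|\xi(x_0)\|\leqslant\eta$, then
\begin{equation}
\label{e:trap}
|Y(x_t)|\leqslant r+\eta\quad\text{and}\quad\|\xi(x_t)\|\leqslant C_1\eta\qquad\text{for all }t.
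\end{equation}
Along such a sequence, $|Y|$ changes by $O(\eta)$ per period.
\end{lemma}
\begin{proof}
Write $Y_t=Y(x_t)$ and $\xi_t=\xi(x_t)$. By Lemma~\ref{l:spec}(a), we may use a norm in which $\mathbf J$ contracts the $\xi$-component by a factor $\chi<1$. By~\eqref{e:mode}, $e=O\big((|Y|-r)^++\|\xi\|\big)$. So there is $C_2\geqslant1$ such that, while $|Y_t|\leqslant r+\eta$,
\[
\|\xi_{t+1}\|\leqslant\begin{cases}\chi\|\xi_t\|+C_2\eta&\text{if }e(x_t)=0,\\C_2\|\xi_t\|+C_2\eta&\text{otherwise.}\end{cases}
\]
Fix $T$ with $C_2^2\chi^{T-2}\leqslant1/2$. As long as any $T$ consecutive periods include at most two with $e>0$, these inequalities keep $\|\xi\|$ below $C_1\eta$, for a constant $C_1$ that depends only on $C_2$ and $T$.

Suppose that~\eqref{e:trap} holds up to some time. We show that it holds one period later. So far $e=O(\eta)$, and $Y$ has been rotated by $1/w$ in each period, with error $O(\eta)$. Moreover, $u_\pm<0$ is possible only when $Y/w$ is within $O(\sqrt\eta)$ of the point $r\bar\beta_\pm/|\beta_\pm|$. This has two consequences for small $\eta$.

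First, since $w$ is not a root of unity, two periods with $u_+<0$ are more than $T$ apart, and likewise for $u_-$. This gives the bound on $\xi$. Second, expanding the modulus in~\eqref{e:mode} and using Lemma~\ref{l:critical}(b), we find constants $c_1,C_3>0$ with
\begin{equation}
\label{e:damp}
|Y_{t+1}|\leqslant|Y_t|-c_1e(x_t)+C_3\zeta .
\end{equation}

Consider now the affine dynamics, with the mistakes omitted, from any point with $r+\eta/2\leqslant|Y|\leqslant r+\eta$ and $\|\xi\|\leqslant C_1\eta$. There $\xi$ decays and $Y$ undergoes an irrational rotation. So within some $T_1=T_1(\eta)$ periods one of $u_\pm$ falls below $-|\beta_\pm|\eta/4$. Over that time, our sequence differs from the affine orbit by at most a constant times $\zeta+\sum_te(x_t)$. Hence there is $c_2=c_2(\eta)>0$ such that, for small $\zeta$, any $T_1$ consecutive periods with $|Y|\geqslant r+\eta/2$ have $\sum_te(x_t)\geqslant c_2$.

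Take $\zeta$ with $C_3(T_1+1)\zeta<\min(c_1c_2,\eta/2)$. By~\eqref{e:damp}, $|Y|$ decreases over each such block of $T_1$ periods. So it has risen by less than $\eta/2$ since it was last below $r+\eta/2$. This gives the bound on $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:indep}]
Choose $r_0\in(0,r)$ such that $|Y|\leqslant3r_0$ and $\|\xi\|\leqslant r_0$ imply $u_\pm\geqslant u_\pm^*/2$ and $x\geqslant x^*/2$. In Lemma~\ref{l:trap}, take $\eta$ so small that $C_1\eta\leqslant r_0$ and $|Y|$ changes by less than $r_0/2$ per period. Let $\mathcal U\triangleq\{x\in\cD\colon|Y|<r_0/2,\ \|\xi\|<\eta\}$.

Our timing is one from Lemma~\ref{l:critical}(c), and we mark its objects with a tilde. Thus $|\tilde w|<1$. We take it so close to the critical timing that $\tilde x^*\in\mathcal U$ and, on $\cD$,
\[
\|\tilde\Phi-\Phi\|\leqslant\zeta/2,\qquad|\tilde Y-Y|\leqslant r_0/4,\qquad|\tilde u_\pm-u_\pm|\leqslant u_\pm^*/4 .
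\]

Fix $\zeta'\leqslant\zeta/2$ so small that a displacement of size $\zeta'$ changes $\tilde Y$ by less than $(1/|\tilde w|-1)r_0$. Start the $N$-project system in $\mathcal U$. By~\eqref{e:conc}, with probability tending to one, the noise $\|X_{t+1}-\tilde\Phi(X_t)\|$ stays below $\zeta'$ for $N^2$ periods. Lemma~\ref{l:trap} applies as long as it does. During that time, the inequality $|\tilde Y|\geqslant r_0$ persists once it holds. Indeed, if $r_0\leqslant|\tilde Y|\leqslant2r_0$, then $\tilde u_\pm>0$ and $|\tilde Y|$ increases by~\eqref{e:mode}. If $|\tilde Y|>2r_0$, it falls by less than $r_0$.

We next show that the level $r_0$ is reached. There is a triple $(j,a,s)$ from which the next value of $\tilde{\mathbf G}=\tilde{\mathbf G}(\tilde w)$ under $\tilde{\mathbf P}$ has positive variance. Otherwise, by full support, $\tilde{\mathbf G}$ would take a single value $\gamma_a$ at all successors of all the triples $(j,a,s)$. Then $\tilde{\mathbf G}(j,a,s)=a+\tilde w\gamma_a$ for all $s$, and taking $s=1$ gives $\gamma_a=a/(1-\tilde w)$. This would make $\tilde g_j(\tilde w)=1/(1-\tilde w)$, whereas $\tilde g_j(\tilde w)=0$.

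While $|\tilde Y|<r_0$, a fixed positive fraction of the projects occupies that triple, and the next decision makes no mistake except with exponentially small probability. When it makes none, $\tilde Y(X_{t+1})$ coincides with an average of $N$ conditionally independent terms, because $\mathbf d_j\tilde{\mathbf G}=0$. The mean of that average is $\tilde Y(X_t)/\tilde w$. Hence, for some $c_3>0$ and all large $N$,
\[
\Ex\big[|\tilde Y(X_{t+1})|^2\mid X_t\big]\geqslant|\tilde Y(X_t)|^2+c_3/N .
\]
Since $\tilde Y$ is bounded, the expected time until $|\tilde Y|\geqslant r_0$, or until the noise exceeds $\zeta'$, is $O(N)$. As $|\tilde Y|<r_0$ on $\mathcal U$, it follows that $\Prob\{X_{N^2}\in\mathcal U\}\to0$, uniformly over starting points in $\mathcal U$. So every stationary law gives $\mathcal U$ probability at most $1/2+o(1)$.

Suppose that $V_N\to\bar V$ along a subsequence. By Lemmas~\ref{l:gap} and~\ref{l:inv}, a limit $\mu$ of the corresponding stationary laws is invariant and is carried by configurations from which no mistake is made. It is therefore invariant under the affine map $x\mapsto\tilde x^*+(x-\tilde x^*)\tilde{\mathbf J}$. By Lemma~\ref{l:spec}(a), $\tilde{\mathbf J}$ has no eigenvalue of modulus one on $\mathcal T$. So $\mu$ is the point mass at $\tilde x^*$, which lies in the open set $\mathcal U$. This contradicts the previous paragraph, and Proposition~\ref{p:attain} completes the proof.
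\end{proof}

The restriction $1<j<n$ is necessary for this kind of instability. If $j=n$, then $D=(1-z_{(n,1)})(1-\psi^0)$, and if $j=1$, then $D=(1-\psi^1)(1-z_{(1,0)})$. In both cases $\hat D$ has no zero in the closed disc, so $x^*$ is locally stable under every independent timing.

\section{Discussion}
\label{s:disc}
The relaxation lets each project make its decisions without regard to when the others make theirs. The multi-armed problem lets two projects trade places only when both are free. The stage-length distributions govern which states are free together, and the index carries no information about that. With two states there is only one type of exchange, and Theorem~\ref{t:two} shows that making it whenever possible is enough. A third state lets the priority rule synchronize the projects in a pattern that offers almost no exchanges.

The two negative results have different strengths. In Theorem~\ref{t:collapse} the loss is large and explicit. The proof uses only a lower bound on regular outcomes and an upper bound on irregular ones, so it applies to an open set of timings. Our bound on the time needed to collapse from an arbitrary start is exponential in $N$, but no waiting is needed if, for instance, all projects start together in state $1$. In Theorem~\ref{t:indep} the optimal equilibrium is itself unstable, and the system leaves it in polynomial time. There we obtain no useful numerical bound on the loss.

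Both constructions use the fact that passive stages, like active ones, cannot be interrupted. They do not cover models in which a resting project can be engaged at any moment. We also leave open the exact worst case of the Whittle policy when its ranking differs from that of $\nu$. For $n\geqslant3$ it is at most $\Vst$, and it equals $\Vst$ when the rankings agree.

\section{Conclusions}
\label{s:concl}
For irreducible indexable semi-Markov projects under the average criterion, we have shown the following.
\begin{itemize}
\item[-] The optimal many-project reward, like the Whittle index, depends only on the mean stage lengths.
\item[-] With two states, the Whittle index policy attains that reward under every timing.
\item[-] With three or more states and means above two periods, a suitable timing brings any priority rule arbitrarily close to the static policy. The index $\nu$ achieves the best guarantee available to such rules.
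\item[-] The zeros of the marginal resource metric in the closed unit disc govern local stability. They can be placed so as to destroy asymptotic optimality even with lengths independent of the next state, whenever the critical state is intermediate and periods are short enough.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{fw} M.~I. Freidlin and A.~D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.
\bibitem{fu} J.~Fu, B.~Moran, J.~Guo, E.~W.~M. Wong and M.~Zukerman. Asymptotically optimal job assignment for energy-efficient processor-sharing server farms. \emph{IEEE J. Sel. Areas Commun.} 34 (2016).
\bibitem{ggk} N.~Gast, B.~Gaujal and K.~Khun. Testing indexability and computing Whittle and Gittins index in subcubic time. arXiv:2203.05207.
\bibitem{ggy} N.~Gast, B.~Gaujal and C.~Yan. Exponential asymptotic optimality of Whittle index policy. \emph{Queueing Syst.} 104 (2023). arXiv:2012.09064.
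\bibitem{gms} S.~Guha, K.~Munagala and P.~Shi. Approximation algorithms for restless bandit problems. \emph{J. ACM} 58 (2010). arXiv:0711.3861.
\bibitem{hong1} Y.~Hong, Q.~Xie, Y.~Chen and W.~Wang. Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits. Preprint, 2024.
\bibitem{hong2} Y.~Hong, Q.~Xie, Y.~Chen and W.~Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. Preprint, 2024.
\bibitem{nm06} J.~Ni\~no-Mora. Restless bandit marginal productivity indices, diminishing returns, and optimal control of make-to-order/make-to-stock $M/G/1$ queues. \emph{Math. Oper. Res.} 31 (2006), 50--84.
\bibitem{nm20} J.~Ni\~no-Mora. A fast-pivoting algorithm for Whittle's restless bandit index. \emph{Mathematics} 8 (2020), 2226. arXiv:2601.14819.
\bibitem{put} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
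\bibitem{verloop} I.~M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. \emph{Ann. Appl. Probab.} 26 (2016), 1947--1995.
\bibitem{ww90} R.~R. Weber and G.~Weiss. On an index policy for restless bandits. \emph{J. Appl. Probab.} 27 (1990), 637--648.
\bibitem{ww91} R.~R. Weber and G.~Weiss. Addendum to ``On an index policy for restless bandits''. \emph{Adv. Appl. Probab.} 23 (1991), 429--430.
\bibitem{whit88} P.~Whittle. Restless bandits: activity allocation in a changing world. \emph{J. Appl. Probab.} 25A (1988), 287--298.
\bibitem{yan} C.~Yan. An optimal-control approach to infinite-horizon restless bandits: achieving asymptotic optimality with minimal assumptions. arXiv:2403.11913.
\end{thebibliography}

\end{document}
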